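# Online Learning with Computational Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online learner that needs $\tau$ rounds to compute a new decision can be analyzed as though its feedback were $\tau$ rounds late. This turns a regret of $\sqrt T$ into $\sqrt{\tau T}$. We determine how much of that loss is avoided by storing precomputed decisions and letting recent feedback choose among them. Throughout, feedback is full-information and the adversary is oblivious. The horizon $T$, the computation time $\tau$ and a bound $D\ge T$ on the total feedback delay are known.

For linear costs of $L_1$-norm at most one, over a set of unit $L_1$-diameter in $\mathbb R^n$ with a slow optimization oracle, two stored decisions give regret $O(\sqrt D+\tau\log 2n)$. We also prove additive bounds for Lipschitz convex losses in any norm and, when feedback is immediate, for every bounded linear problem on a convex set. Our main theorem gives the minimax regret of improper prediction with absolute loss for every normalized class of $[0,1]$-valued functions. It assumes that at least four predictors can be stored, and it is tight up to factors polylogarithmic in $T$ and in that number. For binary classes of Littlestone dimension $m$, the rate is $\min\{T,\sqrt{Dm}+\tau m\}$.

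## 1 Introduction

A server answers requests from a search tree or a trained model. From time to time it computes a replacement in the background, and $\tau$ more requests arrive before the replacement is ready. Quanrud and Khashabi [1, Appendix B] proposed treating this as learning with delayed feedback. Their bound for `follow-the-lazy-leader` is $O(\sqrt D)$, where $D$ is the total delay, so a lag of $\tau$ gives regret $O(\sqrt{\tau T})$. No learner that fixes its play $\tau$ rounds ahead can do better [2].

However, the server does see the last $\tau$ requests. It has no time to build a decision from them, but it can use them to choose among decisions that it has already built. We determine what this choice is worth.

**The model** There are $T\ge2$ rounds. An oblivious adversary fixes a loss function and a delay $d_t\ge1$ for each round $t$, with $\sum_t d_t\le D$. The loss function of round $t$ is delivered, together with the index $t$, at the end of round $t+d_t-1$.

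The learner has $P$ *buffers*. Initially one of them holds a decision of its choice and the others are empty. At the start of a round $t$, the learner may start a *build* in any buffer. The build erases the buffer and writes into it a decision determined by the learner's random bits and the feedback delivered so far. That decision is *ready* from round $t+\tau$ on. In each round the learner plays a ready decision.

The regret is the learner's expected total loss minus that of the best fixed comparator. The parameters $T$, $D\in[T,T^2]$ and the integer $\tau\in[1,T]$ are known. Computations that finish early can simply wait, so $\tau$ need only be an upper bound on their running time.

**Results** For online linear and convex optimization, the build time enters the regret additively.

| Setting | Buffers | Regret | Theorem |
|---|---|---|---|
| Linear costs, $L_1$-norm and $L_1$-diameter at most 1, optimization oracle | 2 | $O(\sqrt D+\tau\log 2n)$ | 2.2 |
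| Linear costs bounded by 1 on a convex set, immediate feedback, ordinary minimax regret $V(T)$ | 2 | $V(T)+O(n\tau)$ | 2.3 |
| Convex 1-Lipschitz losses, diameter at most 1 in any norm, regularizer of range $\Theta\ge1$ | 4 | $O(\sqrt{\Theta D}+\tau\sqrt{n\Theta}\log T)$ | 3.4 |

In the worst case over each setting, the additive term is necessary up to a factor $O(\log P)$, and a further $\log T$ in the last row (Theorem 5.1).

Our main result, Theorem 4.1, concerns prediction with absolute loss, where the learner may use predictors outside the comparator class. Take any class of $[0,1]$-valued functions, normalized so that two of them differ by at least $1/2$ somewhere, and let $P\ge4$. Up to factors polylogarithmic in $T$ and $P$, the minimax regret is
$$\max_{s}\; s\cdot\min\Big\{T,\ \sqrt{D\,m(s)}+\tau\,m(s)\Big\},$$
where $m(s)$ is a scale-sensitive Littlestone dimension and $s$ ranges over dyadic scales. Thus feedback delay multiplies the regret, while computation time multiplies only a mistake bound.

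**Related work** Delayed feedback has a multiplicative cost in adversarial problems [1, 2, 3, 4], and recent refinements [5] still give $\sqrt{\tau T}$ for a constant lag. Additive costs are known for stochastic problems [4]. Algorithms that rarely switch [6, 7, 8] assume that the new decision is available at the moment of the switch. We know of no earlier study of the model above.

The closest idea is due to Bhaskara et al. [9]. They draw two perturbed leaders and are told which is better *in the coming round*, which removes the dependence on $T$. Our learner has no advice about the future.

Several of our tools are borrowed. Reshaping a distribution by accepting a sample or falling back on a second one is the thinning of [10]. The noise in Theorem 2.3 is that of [11]. Regularized Gibbs measures were used for private and lazy optimization in [12, 13]. The experts of Section 4 follow [14, 15, 16, 17]. Exponential weights along a tree of covers appear in [18], and our nested potential corresponds to the conditional entropy regularizer of [19].

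## 2 Following the leader with a slow oracle

**Two stale samples** The algorithm `follow-the-perturbed-leader` [6] draws a random cost vector $y$ and plays the best decision $M(y)$ for it. Evaluating $M$ is slow, but the density of $y$ is explicit. If this density changes slowly, two buffers suffice to reproduce the current distribution exactly.

**Lemma 2.1.** *Let $\mu_1,\dots,\mu_T$ be positive probability densities on a Euclidean space, with $\mu_t$ determined by the feedback delivered before round $t$. Suppose that $|\ln\mu_{t+1}-\ln\mu_t|\le 1/(16\tau)$ everywhere. Let $M$ be a measurable map to decisions. There is a learner with two buffers, each of whose builds is one evaluation of $M$, that in every round $t>3\tau$ plays $M(y)$ for a point $y$ with density $\mu_t$.*

*Proof.* Split the rounds into blocks of length $\tau$, and let $\nu_j$ be the density $\mu_t$ at the first round of block $j$. A fair coin designates either the odd or the even blocks as *building blocks*. In a building block $j$, the learner draws an independent $y_j\sim\nu_j$, builds $M(y_j)$ in the empty or older buffer, and plays the other buffer.

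Fix a round $t$ in a block $j\ge4$. If $j$ is a building block, the point played has density $\nu_{j-2}$. Otherwise $M(y_{j-1})$ and $M(y_{j-3})$ are both ready. The learner plays the former with probability $p_t(y_{j-1})$ and the latter otherwise, where
$$p_t=\frac{2\mu_t-\nu_{j-2}-\frac12\nu_{j-3}}{\nu_{j-1}}.$$
Each density in the numerator is at most $2\tau$ rounds away from $\nu_{j-1}$, so its ratio to $\nu_{j-1}$ lies in $[e^{-1/8},e^{1/8}]\subset[6/7,8/7]$. Hence $0\le p_t\le1$.

Since $\int p_t\nu_{j-1}=1/2$ and the two samples are independent, the point played has density $p_t\nu_{j-1}+\frac12\nu_{j-3}=2\mu_t-\nu_{j-2}$. Averaging over the coin gives $\mu_t$. ■

**The perturbed leader with slow builds** For a compact set $K$, let $M(y)$ minimize $y\cdot x$ over $x\in K$, with a fixed measurable rule for ties.

**Theorem 2.2.** *Let $K\subset\mathbb R^n$ be compact with $L_1$-diameter at most 1, and let the losses be $x\mapsto c_t\cdot x$ with $\|c_t\|_1\le1$. There is a learner with two buffers, each of whose builds is one call to $M$, with regret at most*
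$$2\sqrt D+32\tau(1+\ln n)+3\tau .$$

With immediate feedback, an oracle that takes $\sqrt T/\log 2n$ rounds therefore costs only a constant factor. Apart from the oracle, the learner performs $O(n)$ arithmetic operations per build and $O(1)$ per round and per nonzero cost entry. This is because the densities below are products, and a cost changes only the factors in its support.

*Proof.* Feedback may arrive in bursts, so we queue the delivered costs and *process* two at the end of each round, or fewer if the queue runs out. Among the rounds $s\le t$, let $o_t$ be the number undelivered and $q_t$ the number unprocessed at the end of round $t$. Then $\sum_t o_t\le D-T$ and
$$q_0=0,\qquad q_t=\max\{o_t,\ q_{t-1}-1\}\le q_{t-1}+1 .$$
Whenever $q$ does not fall, $q_t=o_t$. Match each fall from a value to the most recent rise to that value. The matching is injective, so $\sum_t q_t\le2(D-T)$.

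Let $C_t$ be the sum of the costs processed before round $t$, and let $S_t=c_1+\dots+c_t$. We have
$$\|C_{t+1}-C_t\|_1\le2,\qquad \sum_t\|S_t-C_t\|_1\le\sum_t(1+q_{t-1})\le2D .$$

Put $a=\sqrt D$ and $\beta=32\tau$. Let $z$ have independent coordinates with density proportional to $\exp(-(|z_i|-a)_+/\beta)$. The densities of $C_t+z$ satisfy Lemma 2.1. Any two decisions differ in cost by at most 1, so the learner's expected cost is at most $3\tau+\sum_t\mathbf E[c_t\cdot M(C_t+z)]$.

Each coordinate of $z$ has a unimodal density bounded by $1/(2a)$. Shifting $z$ by $v$ therefore changes its law by at most $\|v\|_1/(2a)$ in total variation. So replacing every $C_t$ by $S_t$ changes the sum by at most $D/a$.

The be-the-leader inequality [6] states that for every $x\in K$,
$$z\cdot M(z)+\sum_t c_t\cdot M(S_t+z)\le(z+S_T)\cdot x .$$
Hence $\sum_t c_t\cdot M(S_t+z)\le S_T\cdot x+\|z\|_\infty$. Finally, each $(|z_i|-a)_+$ is stochastically dominated by an exponential variable of mean $\beta$, so $\mathbf E\|z\|_\infty\le a+\beta(1+\ln n)$. ■

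**Arbitrary linear problems** The same lemma applies to an exact minimax strategy, and then even the leading constant is preserved.

**Theorem 2.3.** *Fix a norm on $\mathbb R^n$ and a compact convex set $K$ with $|c\cdot x|\le\|c\|$ for all $c$ and all $x\in K$. Let $V(T)$ be the minimax regret against costs of norm at most 1 when computation and feedback are immediate. With build time $\tau$, immediate feedback and two buffers, regret $V(T)+O(n\tau)$ is attainable.*

*Proof.* Define $V_0(C)=-\min_{x\in K}C\cdot x$ and
$$V_r(C)=\min_{x\in K}\max_{\|c\|\le1}\big(c\cdot x+V_{r-1}(C+c)\big),$$
so that $V(T)=V_T(0)$. Each $V_r$ is 1-Lipschitz, and $0\le V_{r+1}(0)-V_r(0)\le2$. For real $r\ge1$, let $M(r,C)$ be the lexicographically first minimizer in the definition of $V_{\lfloor r\rfloor}(C)$. For $r<1$, let it be a fixed point of $K$.

Let $(\zeta,z)\in\mathbb R\times\mathbb R^n$ have density proportional to $\exp(-(|\zeta|+\|z\|)/\beta)$, with $\beta=32\tau$. Lemma 2.1 applies to the points $(T-t+1+\zeta,\ S_{t-1}+z)$. At a cost of $6\tau$, it therefore suffices to analyze the strategy that plays $M$ at these points for a single draw of $(\zeta,z)$.

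This strategy is optimal for a game of $T'=(T+\lfloor\zeta\rfloor)_+$ rounds started from the offset $z$. If $T'>T$, pad the costs with zeros. If $T'<T$, charge 2 for each remaining round. In both cases the regret is at most $V_T(0)+2\|z\|+2(|\zeta|+1)$. Since $\mathbf E\|z\|=n\beta$ and $\mathbf E|\zeta|=\beta$, the bound follows. ■

## 3 Mirror descent with slow samples

For nonlinear losses, the density ratios in Lemma 2.1 may be unbounded or expensive to compute. We now give a second method, in which the choice between two stored decisions depends only on their own losses. Staleness costs a multiple of the variance of a block's total loss, and choosing between two samples earns that variance back.

**Choosing between two decisions** Split the rounds into blocks of length $B=2\tau$, the last possibly shorter. Let $D_j$ be the sum of the delays in block $j$.

Suppose that decisions $h$ and $h'$ are ready throughout block $j$. Let $\Delta_t$ be the loss of $h$ minus the loss of $h'$ in round $t$. Let $A_t$ be the sum of $\Delta_s$ over the rounds $s$ of this block that are delivered before round $t$. The *choice rule with rate $\theta$* plays $h'$ with probability $\frac12+\theta A_t$, clipped to $[0,1]$, and plays $h$ otherwise.

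**Lemma 3.1.** *Let the pair be random, with $|\Delta_t|\le1$ and $\mathbf E\Delta_t^2\le r^2$. Let $Z$ denote total loss in block $j$. The expected loss of the choice rule in this block is at most*
$$\mathbf E\,\frac{Z(h)+Z(h')}2-\frac\theta2\,\mathbf E\big(Z(h)-Z(h')\big)^2+\theta r^2D_j+\sum_t\mathbf E\big(|\theta A_t|-\tfrac12\big)_+ .$$

*Proof.* Without clipping, the expected loss in round $t$ is the average of the two losses minus $\theta A_t\Delta_t$. Clipping adds at most $(|\theta A_t|-\frac12)_+$.

The difference $(\sum_t\Delta_t)^2-2\sum_tA_t\Delta_t$ is the sum of $\Delta_s\Delta_t$ over the ordered pairs in which neither round is delivered before the other is played. There are at most $\sum_s(2d_s-1)\le2D_j$ such pairs, and each term has expectation at most $r^2$. ■

**The pipeline** Consider a set of experts, where expert $e$ has loss $z_t(e)$ in round $t$. Within block $j$, each expert recommends a single decision, which is determined by the feedback delivered before block $j-1$ begins.

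Let $Z_j$ be the sum of the $z_t$ in block $j$. Let $G_j$ be the sum of the $Z_i$ with $2\le i<j$ and $i\equiv j\pmod 3$, so that three copies are interleaved as in [2]. Let $\hat G_j$ be the part of $G_j$ delivered before block $j-1$ begins.

At the start of block $j-1$, the learner uses $\hat G_j$ to draw two experts and a rate. It builds their decisions one after the other, and applies the choice rule to them in block $j$. In block 1 it plays the initial decision. This takes four buffers, with one build running at a time.

**Lemma 3.2.** *Suppose that a potential $\Phi$ satisfies the following, whenever $G$, $W$ and $Z$ are sums of disjoint sets of the losses $z_t$.*

- *(a) $\Phi(G)-\Phi(0)\le G(e)+R$ for every expert $e$.*
- *(b) $|\Phi(G+W+Z)-\Phi(G+W)-\Phi(G+Z)+\Phi(G)|\le\alpha uB$ if $W$ has $u$ terms and $Z$ has at most $B$ terms.*
- *(c) The expected loss in each block $j\ge2$ is at most $\Phi(\hat G_j+Z_j)-\Phi(\hat G_j)+\alpha D_j+\delta$.*

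*Then the regret to any expert over the blocks $j\ge2$ is at most $3R+2\alpha D+\delta T$.*

*Proof.* Let $G_j-\hat G_j$ have $u_j$ terms. Each comes from a round that is outstanding throughout block $j-2$, so $\sum_jBu_j\le D$. By (b), replacing every $\hat G_j$ by $G_j$ in (c) costs at most $\alpha D$ in total. Since $G_{j+3}=G_j+Z_j$, the potential differences then telescope within each residue class. Apply (a) to the three classes. ■

**A result from convex analysis** Fix a norm $\|\cdot\|$ and a convex body $K\subset\mathbb R^n$. A function $\varphi$ is *strongly convex with modulus $\omega$* if, for all $x,y\in K$ and $\lambda\in[0,1]$,
$$\varphi(\lambda x+(1-\lambda)y)\le\lambda\varphi(x)+(1-\lambda)\varphi(y)-\tfrac\omega2\lambda(1-\lambda)\|x-y\|^2 .$$
The next lemma is the logarithmic Sobolev inequality of Bobkov and Ledoux combined with Herbst's argument.

**Lemma 3.3** ([20, Section 3]). *Let $x$ have density proportional to $e^{-U}$ on $K$, where $U$ is strongly convex with modulus $\sigma^{-2}$. For every 1-Lipschitz $g$ and real $\lambda$, we have $\mathbf Ee^{\lambda(g(x)-\mathbf Eg(x))}\le e^{\lambda^2\sigma^2/2}$. In particular, $\operatorname{Var}g(x)\le\sigma^2$.*

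**Mirror descent with slow builds** For linear losses with sum $G$, lazy mirror descent plays the minimizer of $G+\varphi/\eta$. We instead draw two independent points from the density $\mu_G\propto\exp(-\varepsilon(G+\varphi/\eta))$ on $K$, at $G=\hat G_j$, and use the rate $\theta=\varepsilon$.

**Theorem 3.4.** *Let $K$ have diameter at most 1. Let $\varphi$ be continuous and strongly convex with modulus 1, with $\max_K\varphi-\min_K\varphi\le\Theta$. Let the losses be convex and 1-Lipschitz. For every $\eta>0$, the pipeline with $\varepsilon=1/(64\eta B^2\ln T)$ has regret*
$$O\Big(\frac\Theta\eta+\eta\big(D+n\tau^2\ln^2T\big)+\tau\Big).$$

For $\Theta\ge1$, the best $\eta$ gives $O(\sqrt{\Theta D}+\tau\sqrt{n\Theta}\ln T)$. In terms of the mirror descent bound of [1, Theorem A.5], slow builds add $n\tau^2\ln^2T$ to the total delay in place of $\tau T$. Unlike that theorem, ours uses whole loss functions rather than subgradients.

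*Proof.* The experts are the points of $K$. We verify Lemma 3.2 for
$$\Phi(G)=-\frac1\varepsilon\ln\int_K e^{-\varepsilon(G+\varphi/\eta)} .$$
Lemma 3.3 applies to $\mu_G$, for every convex $G$, with $\sigma^2=\eta/\varepsilon$.

For (a), fix $y\in K$. The set $y+(K-y)/T$ has $\mu_0$-measure at least $T^{-n}e^{-\varepsilon\Theta/\eta}$, and $G\le G(y)+1$ on it. So we may take $R=\Theta/\eta+(n\ln T)/\varepsilon+1$.

For (b), the mixed derivative of $\Phi$ in the directions $W$ and $Z$ is $-\varepsilon\operatorname{Cov}(W,Z)$. At each point $G+\lambda W+\lambda'Z$ with $\lambda,\lambda'\in[0,1]$, its absolute value is at most $\varepsilon(u\sigma)(B\sigma)=\eta uB$.

For (c), take expectations under $\mu_{\hat G_j}$ and put $X=\varepsilon(Z_j-\mathbf EZ_j)$. Then $\mathbf Ee^{\lambda X}\le e^{\lambda^2\kappa^2/2}$, where $\kappa^2=(\varepsilon B\sigma)^2=1/(64\ln T)$. For every $\lambda\ge1$,
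$$e^{-X}\le1-X+X^2+e^{1-\lambda(X+1)} .$$
Indeed, the quadratic suffices when $X\ge-1$, and the last term suffices otherwise. Taking $\lambda=\kappa^{-2}$ gives $\ln\mathbf Ee^{-X}\le\mathbf EX^2+eT^{-32}$, and hence
$$\Phi(\hat G_j+Z_j)-\Phi(\hat G_j)=\mathbf EZ_j-\frac1\varepsilon\ln\mathbf Ee^{-X}\ \ge\ \mathbf EZ_j-\varepsilon\operatorname{Var}Z_j-\frac{eT^{-32}}{\varepsilon}.$$

On the other side, Lemma 3.1 with $r^2=2\sigma^2$ bounds the expected loss by $\mathbf EZ_j-\varepsilon\operatorname{Var}Z_j+2\eta D_j$ plus the clipping term. The variable $\varepsilon A_t$ is the difference of an $\varepsilon B$-Lipschitz function at two independent samples. Thus $\Pr[|\varepsilon A_t|>v]\le2T^{-16v^2}$, and clipping costs $O(T^{-4})$ per round.

The lemma therefore applies with $\alpha=2\eta$ and $\delta=O((1+1/\varepsilon)/T)$. The first block adds at most $B$. ■

## 4 Late learners for every hypothesis class

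**Prediction** Let $\mathcal F$ be a class of functions from a set $\mathcal X$ to $[0,1]$. A decision is now any predictor $h:\mathcal X\to[0,1]$, not necessarily in $\mathcal F$. Its loss in round $t$ is $\ell_t(h(x_t))$, where $\ell_t$ is 1-Lipschitz. The feedback is $(x_t,\ell_t)$, and the comparators are the members of $\mathcal F$. As with a search tree and its query, the predictor is chosen before $x_t$ is seen.

We assume that two members of $\mathcal F$ differ by at least $1/2$ at some instance. This fixes the unit of loss: any class with two members takes this form after its pointwise infimum is subtracted and it is rescaled.

**The dimension** An *$s$-tree* for $\mathcal F$ is a complete binary tree in which each internal node $v$ carries an instance $x_v$ and values $a_v,b_v\in[0,1]$ with $b_v-a_v\ge8s$. For every root-to-leaf path, some $f\in\mathcal F$ must have $f(x_v)$ within $s$ of $a_v$ at each left turn, and within $s$ of $b_v$ at each right turn.

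Let $m(s)$ be the supremum of the depths of $s$-trees, and give the empty class dimension $-1$. This is the sequential gapped dimension of [17] at scale $(8s,s)$, a variant of the sequential fat-shattering dimension [16]. Write $s_k=2^{-k}$ and $m_k=m(s_k)$, and define
$$\Psi=\max_{k\ge1}\;s_k\min\Big\{T,\ \sqrt{Dm_k}+\tau m_k\Big\}.$$
We have $m_1=0$. The normalization gives $m_4\ge1$, and so $\Psi\ge(\sqrt D+\tau)/32$.

**Theorem 4.1.** *Let $\mathcal F$ be normalized as above.*

*(i) There is a learner with four buffers whose regret is $O(\Psi\log^3T)$ for all 1-Lipschitz losses and all delays of total at most $D$.*

*(ii) Every learner with $P\ge2$ buffers has regret $\Omega(\Psi/\log P)$ on some sequence of absolute losses $\ell_t(p)=|p-y_t|$, with $y_t\in[0,1]$ and total delay at most $D$.*

*Example 4.2.* For a binary class of Littlestone dimension $m$, we have $m(s)=m$ for all $s\le1/8$. So $\Psi$ is of order $\min\{T,\sqrt{Dm}+\tau m\}$. With immediate feedback, build times up to $\sqrt{T/m}$ cost only logarithmic factors.

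*Example 4.3.* Suppose that $m(s)$ is of order $s^{-p}$ and that $4\le P\le T^{O(1)}$. Up to logarithmic factors, the two kinds of delay compare as follows.

| | Build time $\tau$, with $D=T$ | Build time 1, with $D=\tau T$ |
|---|---|---|
| $p\le1$ | $\sqrt T+\tau$ | $\sqrt{\tau T}$ |
| $1<p<2$ | $\sqrt T+\tau^{1/p}T^{1-1/p}$ | $\sqrt{\tau T}$ |
| $p\ge2$ | $\tau^{1/p}T^{1-1/p}$ | $\tau^{1/p}T^{1-1/p}$ |

For these classes, slow computation can be polynomially cheaper than slow feedback exactly when $p<2$.

We prove (i) here and (ii) in Section 5. Let $L\ge1$ be the largest integer at most $\lceil\log_2T\rceil$ such that $\sqrt{Dm_k}+\tau m_k\le T$ for all $k\le L$. Then
$$s_LT\le\max\{1,2\Psi\},\qquad s_k\big(\sqrt{Dm_k}+\tau m_k\big)\le\Psi\quad\text{for }k\le L. \tag{1}$$

**Late experts at one scale** Fix $k\le L$, put $s=s_k$, and let $Y=\{0,s,2s,\dots,1\}$. For $\mathcal H\subseteq\mathcal F$, write $\mathcal H_{x,y}=\{f\in\mathcal H:|f(x)-y|\le s\}$. The *standard predictor* of $\mathcal H$ maps $x$ to the least $y\in Y$ that maximizes the dimension of $\mathcal H_{x,y}$ at scale $s$.

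Suppose that $f\in\mathcal H$ and that the standard prediction $p$ at $x$ misses $f(x)$ by more than $9s$. Let $y\in Y$ be nearest to $f(x)$. Then $f\in\mathcal H_{x,y}$, and this class has smaller dimension than $\mathcal H$. Otherwise $\mathcal H_{x,y}$ and $\mathcal H_{x,p}$ would both have the dimension of $\mathcal H$, and since $|y-p|\ge8s$, their trees would join into a deeper one.

Number the examples $1,\dots,T$ in order of delivery, breaking ties by round. A *script* assigns values in $Y$ to at most $m_k$ of these numbers. It starts with $\mathcal H=\mathcal F$. When an example with instance $x$ and assigned value $y$ is delivered, it replaces $\mathcal H$ by $\mathcal H_{x,y}$. Throughout block $j\ge2$, it uses the standard predictor of the class that it held when block $j-1$ began. The number of scripts is
$$N_k\le\big(1+T(2^k+1)\big)^{m_k}.$$

**Lemma 4.4.** *For each $f\in\mathcal F$, some script predicts within $9s_k$ of $f(x_t)$ in all but $2Bm_k+\sqrt{2Dm_k}$ of the rounds after block 1.*

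*Proof.* Go through the examples in order of delivery. Whenever the current standard predictor misses $f(x)$ by more than $9s_k$, assign the grid value nearest to $f(x)$. Each assignment retains $f$ and lowers the dimension, so there are at most $m_k$ of them.

Suppose that this script misses by more than $9s_k$ in a round $t$ of block $j$. Then some assigned example is delivered after block $j-1$ begins, and is numbered no later than the example of round $t$. Charge $t$ to one such example.

Consider an assigned example $i$, delivered at the end of round $\rho$. At most $2B$ rounds $t>\rho$ are charged to it. Each round $t\le\rho$ charged to it has $d_t\ge\rho-t+1$, so if there are $n_i$ such rounds, their delays sum to at least $n_i^2/2$. Thus $\sum_in_i^2\le2D$, and $\sum_in_i\le\sqrt{2Dm_k}$ by Cauchy–Schwarz. ■

**Chaining the scales** Form a tree of depth $L$ in which every node at depth $k-1$ has one child for each script at scale $s_k$. The root predicts $1/2$. A node at depth $k$ takes its script's prediction and clips it to within $9s_k$ of its parent's prediction. All predictions lie in $[0,1]$.

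The experts of the pipeline are the leaves. Two leaves $e,e'$ with a common ancestor at depth $k-1$ each predict within $18s_k$ of that ancestor, so
$$|z_t(e)-z_t(e')|\le r_k,\qquad\text{where } r_k=36s_k. \tag{2}$$

**Lemma 4.5.** *For each $f\in\mathcal F$, some leaf has total loss after block 1 at most that of $f$ plus $O(L\Psi)$.*

*Proof.* Follow the scripts of Lemma 4.4 down the tree. In a fixed round, let $E_k$ be the distance from $f(x_t)$ to the prediction at depth $k$. Put $X_k=(E_k-9s_k)_+$, so that $X_0=0$.

If the $k$th script is within $9s_k$ of $f(x_t)$, then clipping gives $E_k\le\max\{9s_k,\ E_{k-1}-9s_k\}$, and hence $X_k\le X_{k-1}$. In any case $E_k\le E_{k-1}+9s_k$, and hence $X_k\le X_{k-1}+18s_k$. Summed over the rounds, $E_L$ is therefore at most
$$9s_LT+18\sum_{k\le L}s_k\big(2Bm_k+\sqrt{2Dm_k}\big),$$
which is $O(L\Psi)$ by (1). The losses are 1-Lipschitz, so the claim follows. ■

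**A nested potential** Put $H_k=1+\ln N_k=O(1+m_k\log T)$ and
$$\varepsilon_k=\frac1{r_k}\min\Big\{\sqrt{H_k/D},\ \frac1{2LB}\Big\}.$$
Given a function $G$ on the leaves, set $\Phi_e=G(e)$ at each leaf. At a node $v$ of depth $k-1$, set
$$\Phi_v=-\frac1{\varepsilon_k}\ln\Big(\frac1{N_k}\sum_{w\text{ child of }v}\exp(-\varepsilon_k\Phi_w)\Big).$$
Let $\Phi(G)$ be the value at the root. Let $\mu_G$ be the law of the path $v_0,\dots,v_L$ from the root that moves from $v$ to its child $w$ with probability $\exp(-\varepsilon_k(\Phi_w-\Phi_v))/N_k$.

To prepare block $j$, the learner picks $k\in\{1,\dots,L\}$ uniformly and draws $v_{k-1}$ from $\mu_{\hat G_j}$. It continues this path to a leaf twice, independently. It builds the two leaves' predictors and uses the rate $\theta=L\varepsilon_k$. One pair thus compensates, in expectation, for staleness at all $L$ scales.

*Proof of Theorem 4.1(i).* We verify Lemma 3.2 with
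$$R=\sum_k\frac{H_k}{\varepsilon_k},\qquad\alpha=\sum_k\varepsilon_kr_k^2,\qquad\delta=0 .$$
Condition (a) holds because $\Phi(0)=0$ and $\Phi_v\le\Phi_w+(\ln N_k)/\varepsilon_k$ for every child $w$ at depth $k$.

For a function $W$ on the leaves, let $\partial_kW=\mathbf E[W\mid v_k]-\mathbf E[W\mid v_{k-1}]$ under $\mu_G$. By induction from the leaves, the derivative of $\Phi_v$ in the direction $W$ is $\mathbf E[W\mid v]$. Consequently,
$$\nabla_W\ln\mu_G=-\sum_k\varepsilon_k\,\partial_kW,\qquad\nabla_W\nabla_Z\Phi=-\sum_k\varepsilon_k\,\mathbf E[\partial_kW\,\partial_kZ]. \tag{3}$$
The second identity follows by differentiating $\nabla_Z\Phi=\mathbf EZ$ and using the orthogonality of martingale differences. If $W$ is a sum of $u$ losses, then $|\partial_kW|\le ur_k$ by (2), whatever $G$ is. Integrating (3) proves (b).

For (c), write $G=\hat G_j$ and $Z=Z_j$, and let $\mathbf E_\lambda$ denote expectation under $\mu_{G+\lambda Z}$. Define
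$$Q_k=\mathbf E_0\big(Z-\mathbf E_0[Z\mid v_{k-1}]\big)^2 .$$
By (3), $|\nabla_Z\ln\mu|\le B\sum_k\varepsilon_kr_k\le1/2$. Hence $\mu_{G+\lambda Z}\le2\mu_G$ for $\lambda\in[0,1]$. Conditional expectation minimizes squared error, so with $\partial_k$ taken under $\mu_{G+\lambda Z}$,
$$\mathbf E_\lambda(\partial_kZ)^2\le\mathbf E_\lambda\big(Z-\mathbf E_\lambda[Z\mid v_{k-1}]\big)^2\le\mathbf E_\lambda\big(Z-\mathbf E_0[Z\mid v_{k-1}]\big)^2\le2Q_k .$$
Taylor's theorem and (3) now give
$$\Phi(G+Z)-\Phi(G)\ \ge\ \mathbf E_0Z-\sum_k\varepsilon_kQ_k. \tag{4}$$

Given $k$, both sampled leaves have law $\mu_G$, and $\mathbf E(Z(e)-Z(e'))^2=2Q_k$. Also $|\Delta_t|\le r_k$ and $|\theta A_t|\le L\varepsilon_kr_kB\le1/2$, so there is no clipping. Averaging Lemma 3.1 over $k$ bounds the expected loss in the block by
$$\mathbf E_0Z-\sum_k\varepsilon_kQ_k+\alpha D_j .$$
Together with (4), this is (c).

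By Lemmas 3.2 and 4.5, the regret is at most
$$B+O(L\Psi)+3R+2\alpha D=O\Big(\tau+L\Psi+\sum_{k\le L}s_k\big(\sqrt{DH_k}+L\tau H_k\big)\Big).$$
By (1) and the bound $\sqrt D+\tau\le32\Psi$, each term of the sum is $O(\Psi\log^2T)$. The total is $O(\Psi\log^3T)$. ■

## 5 Lower bounds

**Windows** Call $\tau$ consecutive rounds a *window*. Every decision played in a window was stored or under construction when the window began, so it is one of at most $P$ decisions fixed at that time.

We combine this with the standard maximal inequality. If $\mathbf Ee^{\lambda Y_i}\le e^{\lambda^2v/2}$ for all $\lambda$ and all $i\le P$, then
$$\mathbf E\max_iY_i\le\sqrt{2v\ln P}. \tag{5}$$
Our adversaries are random and independent of the learner. Averaging then yields a fixed sequence with at least the same regret.

*Proof of Theorem 4.1(ii).* Fix $k$ with $m_k\ge1$, and put $s=s_k$. At a node $v$ of an $s$-tree, let
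$$y^-=\max\{0,a_v-s\},\qquad y^+=\min\{1,b_v+s\},\qquad\gamma=\frac{8s}{b_v-a_v}\le1 .$$
For a sign $\xi$, the *query* $(v,\xi)$ presents $x_v$, with label $y^+$ with probability $(1+\gamma\xi)/2$ and label $y^-$ otherwise.

Let $\bar p$ be the projection of a prediction $p$ onto $[y^-,y^+]$, and put $g_v(p)=\gamma\big(\bar p-(y^-+y^+)/2\big)$. The expected absolute loss of $p$ is at least $(y^+-y^-)/2-\xi g_v(p)$, with equality if $p=\bar p$. Call $\xi g_v(p)$ the *gain*. From $b_v-a_v\ge8s$ we obtain two facts.

- Every prediction has $|g_v(p)|\le\gamma\big((b_v-a_v)/2+s\big)\le5s$.
- If $f$ witnesses a path that leaves $v$ in direction $\xi$, with $+1$ meaning right, then $f(x_v)\in[y^-,y^+]$ and $\xi g_v(f(x_v))\ge\gamma(b_v-a_v-3s)/2\ge5s/2$.

Unused rounds receive a uniform label in $\{0,1\}$ and immediate feedback. In those rounds all predictions have the same expected loss.

*Feedback delays.* Let $d=\lfloor D/T\rfloor$, $E=\lfloor T/d\rfloor$, $m=\min\{m_k,E\}$ and $\rho=\lfloor E/m\rfloor$. Walk down an $s$-tree of depth $m$, spending $\rho$ epochs of $d$ rounds at each node $v$. Each epoch draws a fresh uniform sign $\xi$, repeats the query $(v,\xi)$, and delivers its feedback only when it ends. After the $\rho$ epochs, move in the direction of the sum of their signs, breaking ties arbitrarily. The total delay is at most $dT\le D$.

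The learner's expected gain is zero. By Khintchine's inequality, the witness of the path has expected gain at least $\frac52sdm\sqrt{\rho/2}\ge sd\sqrt{mE}$. Since $dE\ge T/2$ and $d\ge D/(2T)$, the regret is at least
$$\tfrac12\,s\min\{T,\sqrt{Dm_k}\}. \tag{6}$$

*Build time.* Now let feedback be immediate, and put $J=\lceil50\ln P\rceil$. First suppose that $m_k\ge J$, and let $w=\min\{\lfloor T/\tau\rfloor,\lfloor m_k/J\rfloor\}$. Draw a uniform path in an $s$-tree of depth $wJ$, with nodes $v_i$ and directions $\xi_i$. Give each of $w$ consecutive windows the next $J$ steps of the path. Each round presents the query $(v_i,\xi_i)$ for an independent uniform choice of $i$ among its window's steps.

Condition on the earlier part of the path and on the learner's state at the start of a window. For each of its $P$ predictors $h$, the gains $\xi_ig_{v_i}(h(x_{v_i}))$ over the window's $J$ steps are martingale differences bounded by $5s$. By Hoeffding's lemma and (5), the largest of the $P$ average gains has expectation at most $5s\sqrt{2\ln P/J}\le s$.

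The learner chooses its predictor before each round's query is drawn. Its expected gain per round is therefore at most $s$, even if it is shown the window's steps. The witness gains at least $5s/2$ per round, so the regret is at least
$$\tfrac32s\tau w\ \ge\ \frac{3}{4J}\,s\min\{T,\tau m_k\}. \tag{7}$$

If instead $m_k<J$, repeat a query at the root, with one uniform sign, for the first $\tau$ rounds. Only the initial predictor is ready, so the regret is at least $5s\tau/2$. This again exceeds the right side of (7).

Taking the larger of (6) and (7), and then the best $k$, completes the proof. ■

**Linear costs** The same argument shows that the additive terms of Sections 2 and 3 are needed.

**Theorem 5.1.** *Consider any learner with $P\ge2$ buffers, even with immediate feedback and with all buffers filled in advance.*

*(i) If $T\ge n\tau$, some instance of Theorem 2.2 forces regret at least $\frac\tau4\lfloor\log_{4P}n\rfloor$.*

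*(ii) On a Euclidean ball of diameter 1, linear costs of norm at most 1 force regret at least $\frac\tau6\sqrt w$, where $w=\min\{\lfloor T/\tau\rfloor,\lfloor n/(16\ln P)\rfloor\}$.*

*(iii) Let $b=\lceil8\ln P\rceil\le n$, $\tau\ge32b$ and $T=\tau\lfloor n/b\rfloor$. On $[-1,1]^n$, costs of $L_1$-norm at most 1 force regret at least $V(T)+n\tau/(8b)$.*

*Proof.* In each case the cost is constant within a window and zero after the last window. Gain means negative cost.

(i) Work on the probability simplex. Let $m=\lfloor\log_{4P}n\rfloor$, and start with a set $U$ of $(4P)^m$ coordinates. A phase consists of $|U|/(4P)$ windows. Each window draws a coordinate from $U$ uniformly without replacement and gives it cost $-1$. The coordinates drawn form the set $U$ of the next phase. The $m$ phases use at most $n$ windows.

Every draw has at least $|U|/2$ candidates. So the best of $P$ stored points has expected gain at most $2P/|U|$ per round, or $\tau/2$ per phase. The final survivor gains $\tau$ per phase. Halving the simplex gives $L_1$-diameter 1 and regret at least $m\tau/4$.

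(ii) Work on the unit ball, and give each of $w$ windows an independent uniform cost in $\{\pm n^{-1/2}\}^n$. By (5), the learner's expected gain is at most $\tau w\sqrt{2\ln P/n}\le\tau\sqrt{w/8}$. The best point gains the Euclidean norm of the total cost. By $\|\cdot\|_2\ge\|\cdot\|_1/\sqrt n$ and Khintchine's inequality, this has expectation at least $\tau\sqrt{w/2}$. Halving the ball gives the claim.

(iii) Give each window independent uniform costs $\pm1/b$ on $b$ previously unused coordinates. The best point gains 1 per round. By (5), the learner gains at most $\sqrt{2\ln P/b}\le1/2$ per round in expectation. The regret is thus at least $T/2$. Online gradient descent [21] gives $V(T)\le\sqrt{nT}$, which is at most $T/4$ because $T\ge n\tau/(2b)\ge16n$. The difference is at least $T/4\ge n\tau/(8b)$. ■

## 6 Conclusion

A slow learner can respond to recent losses by choosing between two decisions that it computed earlier. For improper prediction with absolute loss, four buffers and one background computation are within logarithmic factors of what polynomially many parallel computations can achieve.

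Our guarantees require an oblivious adversary and known parameters. In Theorems 2.3 and 4.1 we count each build as $\tau$ rounds and make no claim that it can be done in polynomial time. It remains open to close the logarithmic gaps, and to characterize the regret when the predictors must belong to the class.
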